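# Coordinate-free exponential manifolds and their dual geometry

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

This paper determines the nonparametric Hilbert manifolds of probability densities that have a smooth likelihood, carry the dual connections of information geometry, and do not depend on coordinates in the sample space. Fukumizu [8] obtained a continuous likelihood, which the Orlicz manifolds of [21] lack, by modelling the exponential manifold on a reproducing kernel Hilbert space (RKHS). His construction gives one manifold for each kernel. It does not say which kernels are natural, and he left open for which kernels a dual geometry exists.

In information geometry such choices are traditionally decided by invariance, which singles out the Fisher metric [6, 3, 4]. These uniqueness theorems take the space of densities as given. Particular manifolds have been built on Lebesgue, Sobolev and $C^r$ spaces [18, 19, 20, 14], but, as far as we know, the possible manifolds have not been classified.

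The first result concerns the model space. On a compact connected manifold without boundary, every Hilbert space of distributions that is invariant under diffeomorphisms and has a nonconstant element is a generalized Sobolev space $H^\varphi$. Only invariance as a set is assumed. If the sample space is a product and each variable is transformed separately, the invariant spaces are the sums of such spaces in subsets of the variables. Invariance therefore leaves exactly the generalized Matérn kernels and their ANOVA sums (Theorems 1 and 2).

The second result does not assume that the manifold comes from a kernel. If a coordinate-free nonparametric Hilbert manifold with smooth likelihood carries the dual connections, it is a dense open subset of the positive densities in some $H^\varphi$. In dimension $d$, the weights that occur are exactly those with

$$\int_1^\infty \frac{r^{d-1}}{\varphi(r)^2}\,dr<\infty,\qquad \sup_{t\ge1}\frac1{\varphi(t)^4}\int_1^t r^{d-1}\varphi(r)^2\,dr<\infty$$

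(Theorem 3). The classification also reveals a limit of Hilbert modelling: with or without connections, a coordinate-free Hilbert manifold containing a smooth density cannot have conditioning as a differentiable operation (Theorem 4).

The spaces $H^\varphi$ belong to a class introduced by Hörmander [10]. Mikhailets and Murach [16, 17] showed that they are invariant under diffeomorphisms and that they are the Hilbert interpolation spaces between Sobolev spaces. Theorem 1 is the converse of their invariance statement. Related rigidity results are the characterization of the Dirichlet space by Möbius invariance [2] and the restriction to affine composition operators for a class of analytic kernels [12]. For factors with finitely many levels, McCullagh [15] derived the hierarchical form of factorial models from invariance.

## 1.2 Hilbert spaces invariant under changes of variables

### 1.2.1 Generalized Sobolev spaces

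This subsection fixes notation and recalls two standard properties of the spaces in the classification. Function spaces are real. We write $a\lesssim b$ for an inequality up to a constant factor, and $a\asymp b$ if it holds in both directions.

Let $\Omega=M_1\times\dots\times M_N$, where $M_i$ is a compact connected $C^\infty$ manifold without boundary, of dimension $d_i\ge1$. Put $d=\sum_i d_i$ and $M_S=\prod_{i\in S}M_i$. Each $M_i$ carries a smooth positive probability measure $\mu_i$, and $\mu=\bigotimes_i\mu_i$. Choose a Riemannian metric with volume $\mu_i$ and Laplacian $\Delta_i$, and let $\Lambda_i=\max(1,\sqrt{-\Delta_i})$.

A *weight* is a measurable function $\varphi:[1,\infty)^N\to(0,\infty)$ such that $\varphi(t)\asymp\varphi(t')$ whenever all ratios $t_i/t_i'$ lie in $[1/2,2]$. By iteration, there is $a>0$ with

$$\varphi(t)\lesssim\varphi(t')\prod_i\max(t_i/t_i',\,t_i'/t_i)^a. \tag{1.1}$$

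The space $H^\varphi(\Omega)$ consists of the distributions with finite norm

$$\|f\|_\varphi=\|\varphi(\Lambda_1,\dots,\Lambda_N)f\|_{L^2}.$$

Smooth functions are dense in it. For $N=1$ and $\varphi(t)=t^s$, it is the Sobolev space $H^s$. The subspace of elements whose integral in each variable vanishes is denoted by $H_0^\varphi$. On $M_\emptyset$, both symbols denote the constants.

The definition also applies when some $M_i$ are replaced by $\mathbb R^{d_i}$. If all are, the norm is a multiple of $\|\varphi\hat f\|_{L^2}$, where $\varphi(\xi)$ means the value of $\varphi$ at $t_i=\max(1,|\xi_i|)$.

A linear operator in one variable is called *tame* if it is bounded on $H^s$ for every real $s$. Examples are multiplication by a smooth function with bounded derivatives, composition with a diffeomorphism of $M_i$, passage through a chart after a cutoff, and smoothing operators.

**Lemma 1** *A tame operator acting in the $i$-th variable is bounded on $H^\varphi$.*

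*Proof* Let $\Pi_j$ be the spectral projection of $\Lambda_i$ for $[2^j,2^{j+1})$. Boundedness of $T$ on $H^{s}$ and $H^{-s}$ gives $\|\Pi_lT\Pi_j\|_{L^2\to L^2}\lesssim2^{-s|j-l|}$. Between these two blocks, $\varphi$ changes by a factor $\lesssim2^{a|j-l|}$. Also, $T$ commutes with the spectral projections in the other variables. Take $s>a$ and apply Young's inequality for sequences. □

Let $(\psi_j)$ be an orthonormal basis of $L^2(\mu)$ made of products of eigenfunctions, and let $\omega_j\in[1,\infty)^N$ be the joint eigenvalues of $(\Lambda_1,\dots,\Lambda_N)$.

**Lemma 2** *The elements of $H^\varphi(\Omega)$ are all continuous if and only if*

$$\int_{[1,\infty)^N}\varphi(t)^{-2}\prod_i t_i^{d_i-1}\,dt<\infty. \tag{1.2}$$

*In that case $H^\varphi(\Omega)$ is the RKHS of the continuous kernel $k_\varphi(x,y)=\sum_j\varphi(\omega_j)^{-2}\psi_j(x)\psi_j(y)$.*

*Proof* We use Weyl's law and its pointwise form [11]. On $M_i$, the number of frequencies in $[t,2t)$ is $\asymp t^{d_i}$ for large $t$, and the sum of the squares of the corresponding eigenfunctions is uniformly $\lesssim t^{d_i}$. Hence (1.2) makes the series for $k_\varphi$ converge uniformly. Conversely, an inclusion $H^\varphi\subset C(\Omega)$ is bounded by the closed graph theorem, so $\sum_j\varphi(\omega_j)^{-2}\psi_j(x)^2$ is bounded. Integration in $x$ and Weyl's law give (1.2). □

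For $N=1$ and $\varphi(t)=t^s$ with $s>d/2$, the kernel $k_\varphi$ has the same RKHS as a Matérn kernel.

### 1.2.2 Local structure of an invariant space

We consider the group $G=G_1\times\dots\times G_N$, with the $C^\infty$ topology, in two cases:

(D) $G_i$ consists of all $C^\infty$ diffeomorphisms of $M_i$.

(V) Every $d_i\ge2$, and $G_i$ consists of the diffeomorphisms that preserve $\mu_i$.

The action $U_gf=f\circ g$ extends to distributions. A *Hilbert space of distributions* is a Hilbert space $\mathscr H\subset\mathscr D'(\Omega)$ on which the pairing with each test function is continuous. These pairings are dense in the dual, so $\mathscr H$ is separable. Every RKHS of continuous functions on $\Omega$ is an example. Two such spaces that coincide as sets have equivalent norms, by the closed graph theorem.

In this subsection $\mathscr H$ is a Hilbert space of distributions with $U_g\mathscr H\subset\mathscr H$ for all $g\in G$.

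**Lemma 3** *The operators $U_g$ are bounded on $\mathscr H$, uniformly for $g$ in any compact subset of $G$.*

*Proof* Each $U_g$ has a closed graph. Closed balls of $\mathscr H$ are weakly compact, hence closed in $\mathscr D'$, and $g\mapsto U_gf$ is continuous into $\mathscr D'$. The sets $\{g:\|U_g\|\le n\}$ are therefore closed. Since $G$ is completely metrizable, one of them has an interior point. The group law then bounds $\|U_g\|$ near every point. □

In particular, the average of $U_g$ over a continuous compact family is bounded on $\mathscr H$, and such an average in one variable is tame. We do not yet know that $\mathscr H$ is stable under multiplication by cutoff functions. These averages will serve in their place.

Fix in each $M_i$ a chart onto the ball $B_{10}\subset\mathbb R^{d_i}$ in which $\mu_i$ is a constant multiple of Lebesgue measure. Write $\mathbb B_r$ for the product of the $N$ open balls of radius $r$. If $d_i=1$, then $M_i$ is a circle, and the reflection of the chart extends to an element of $G_i$.

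Let $X$ be an affine vector field on $\mathbb R^{d_i}$, divergence-free in case (V), and let $\sigma\in C_c^\infty(B_{10})$. In case (D), put $X^\sigma=\sigma X$. In case (V), write $\iota_X\mathrm{vol}=d\eta_X$ with the form $\eta_X$ linear in $X$, and define $X^\sigma$ by $\iota_{X^\sigma}\mathrm{vol}=d(\sigma\eta_X)$. In both cases $X^\sigma$ is linear in $\sigma$, vanishes outside $\operatorname{supp}\sigma$, and equals $X$ on any open set where $\sigma=1$. Its flow lies in $G_i$.

Take $\sigma=1$ on $B_9$ and $X$ constant. By Lemma 3, the translate $f(\cdot-h)$ of $f\in\mathscr H$ belongs to $\mathscr H$ and

$$\|f(\cdot-h)\|_{\mathscr H}\lesssim\|f\|_{\mathscr H}, \tag{1.3}$$

provided that both are supported in $\mathbb B_9$.

Let $\tau_h^\sigma$ be the time-one flow of $h^\sigma$, where $h\in\mathbb R^{d_i}$ is regarded as a constant field. Define an operator in the $i$-th variable by

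$$A_\sigma f=\int f\circ\tau_h^\sigma\;\rho(h)\,dh,$$

where $\rho$ is a smooth even probability density with $\rho(0)>0$. Only finitely many $\sigma$ will be used. We take the support of $\rho$ so small that all trajectories involved have length less than $1/2$. Then:

(a) $A_\sigma f-A_{\sigma'}f$ is supported within distance $1/2$ of $\operatorname{supp}(\sigma-\sigma')$.

(b) If $\sigma=1$ on $B_{r+1/2}$, then $A_\sigma f=f*\rho$ on $B_r$.

Let $\mathscr H_r$ be the closed subspace of elements supported in $\overline{\mathbb B}_r$. For an orthonormal basis $(e_n)$ of $\mathscr H_r$, set

$$\lambda_r(\xi)=\sum_n|\hat e_n(\xi)|^2,\qquad \xi\in\mathbb R^d.$$

This is the sum of the squared norms of the functionals $\operatorname{Re}\hat f(\xi)$ and $\operatorname{Im}\hat f(\xi)$. It is thus continuous and even in $\xi$, increasing in $r$, and within a factor 2 of $\sup\{|\hat f(\xi)|^2:f\in\mathscr H_r,\ \|f\|_{\mathscr H}\le1\}$. Put

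$$\Xi=\{\xi:|\xi_i|\ge1\text{ for all }i\}.$$

**Lemma 4** *If $\mathscr H_4\ne\{0\}$, there is a weight $\varphi$ such that $\lambda_1\asymp\lambda_4\asymp\varphi^{-2}$ on $\Xi$.*

*Proof* In each variable choose smooth functions $\chi_1,\dots,\chi_m$ with sum 1 on $B_6$, each supported in a ball of radius $1/2$ with centre in $\overline B_6$. Put $\sigma_0=0$ and $\sigma_j=\chi_1+\dots+\chi_j$. Then

$$I-A_{\sigma_m}=\sum_{j=1}^m(A_{\sigma_{j-1}}-A_{\sigma_j}).$$

By (a), the range of each summand is supported in a closed ball of radius 1.

Apply this identity in all variables to $f\in\mathscr H_4$. On such $f$, the operator $A_{\sigma_m}$ is convolution with $\rho$. By (1.3), the right side is a finite sum of translates of elements of $\mathscr H_1$ with norms $\lesssim\|f\|_{\mathscr H}$. Therefore

$$|\hat f(\xi)|\prod_i|1-\hat\rho(\xi_i)|\lesssim\lambda_1(\xi)^{1/2}\|f\|_{\mathscr H}.$$

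The product is bounded away from zero on $\Xi$, so $\lambda_4\lesssim\lambda_1$ there.

Next let $Y$ be a $d_i\times d_i$ matrix with $\|Y\|\le1/2$, traceless in case (V). Apply Lemma 3 to the flow of the cut-off field $x_i\mapsto Yx_i$. It shows that $f\mapsto f\circ e^{-Y}$ maps $\mathscr H_1$ into $\mathscr H_4$, with a bound independent of $Y$. Hence

$$\lambda_1(e^{Y^T}\xi)\lesssim\lambda_4(\xi)\lesssim\lambda_1(\xi)\qquad(\xi\in\Xi),$$

where the matrix acts on $\xi_i$.

Consider two vectors of length at least 1 whose lengths differ by a factor at most 2. If $d_i\ge2$, a bounded number of these steps joins them without entering the open unit ball: first rotate, then stretch. If $d_i=1$, use the reflection in place of the rotation. Consequently $\lambda_1(\xi)\asymp\lambda_1(\xi')$ for $\xi,\xi'\in\Xi$ with all $|\xi_i|/|\xi_i'|\in[1/2,2]$.

The Fourier transform of a nonzero element of $\mathscr H_4$ is analytic, so it does not vanish on all of $\Xi$. Thus $\lambda_1$ is positive somewhere on $\Xi$, and hence everywhere on $\Xi$. For fixed unit vectors $b_i$, the function $\varphi(t)=\lambda_1(t_1b_1,\dots,t_Nb_N)^{-1/2}$ is the required weight. □

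Lemma 4 measures one frequency at a time. The Hilbert structure now allows us to recover the whole norm from this information. The argument is a local version of the integration of Hilbert subspaces in [22].

**Proposition 1** *Suppose $\mathscr H_4\ne\{0\}$, and let $\varphi$ be as in Lemma 4.*

*(i) $\mathscr H_3\subset H^\varphi(\Omega)$.*

*(ii) Every $f\in H^\varphi(\Omega)$ agrees on $\mathbb B_4$ with an element of $\mathscr H$.*

*Proof* By Lemma 1 we may work in $H^\varphi(\mathbb R^d)$. We first remove the low frequencies by the classical argument of time and band limiting [23].

In one variable, let $R$ be the projection onto the frequencies $|\xi_i|<1$. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $B_5$. The operator $R\chi R$ is compact and positive. Its norm is less than 1, because a nonzero band-limited function cannot have compact support. So $R(1-\chi)R$ is invertible on the range of $R$. Let $W$ be $R$ followed by this inverse, and put

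$$F=I-(1-\chi)W,\qquad F^*=I-W(1-\chi).$$

Both operators are tame, since $W=RWR$. They satisfy

$$RF=0,\qquad Ff=f\text{ on }B_5,\qquad f=F^*(I-R)f\ \text{ if }\operatorname{supp}f\subset B_5. \tag{1.4}$$

(i) Let $f\in\mathscr H_3$, let $(e_n)$ be an orthonormal basis of $\mathscr H_4$, and let $\psi$ be a Schwartz function. For $h\in\mathbb B_1$, Eq. (1.3) gives

$$|\langle f,\psi\rangle|^2=|\langle f(\cdot-h),\psi(\cdot-h)\rangle|^2\lesssim\|f\|_{\mathscr H}^2\sum_n|\langle e_n,\psi(\cdot-h)\rangle|^2.$$

Integrate over $h\in\mathbb B_1$, enlarge the domain to $\mathbb R^d$, and use Plancherel's theorem:

$$|\langle f,\psi\rangle|^2\lesssim\|f\|_{\mathscr H}^2\int\lambda_4|\hat\psi|^2\,d\xi.$$

Taking $\hat\psi$ supported in $\Xi$, we obtain $\int_\Xi\varphi^2|\hat f|^2<\infty$ by duality. This says that $\prod_i(I-R_i)f\in H^\varphi$. The last identity in (1.4) and Lemma 1 give $f\in H^\varphi$.

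(ii) By (1.4), the element $\tilde f=\prod_iF_if$ of $H^\varphi$ has spectrum in $\Xi$ and equals $f$ on $\mathbb B_5$. Let $(e_n)$ now be an orthonormal basis of $\mathscr H_1$. Define real functions $c_n$ by

$$\hat c_n=\widehat{\tilde f}\;\overline{\hat e_n}\,/\lambda_1\quad\text{on }\Xi,\qquad \hat c_n=0\quad\text{elsewhere}.$$

Then $\sum_n\|c_n\|_{L^2}^2\asymp\|\tilde f\|_\varphi^2$, and $\sum_nc_n*e_n=\tilde f$ by dominated convergence on the Fourier side. Thus $w_h=\sum_nc_n(h)e_n$ is a square integrable function of $h$ with values in $\mathscr H_1$. By (1.3), the Bochner integral

$$\int_{\mathbb B_5}w_h(\cdot-h)\,dh$$

exists in $\mathscr H$. It equals $\tilde f$ on $\mathbb B_4$, because translates by $h\notin\mathbb B_5$ vanish there. □

### 1.2.3 Classification of the invariant spaces

In each variable fix $\sigma\in C_c^\infty(B_3)$ with $\sigma=1$ on $B_2$, and put $L=I-A_\sigma$. The distribution $Lf$ is supported in $B_3$ and depends only on the restriction of $f$ to $B_3$. Under the hypothesis of Proposition 1, it follows that

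$$L_1\cdots L_N\,\mathscr H\subset H^\varphi(\Omega),\qquad L_1\cdots L_N\,H^\varphi(\Omega)\subset\mathscr H. \tag{1.5}$$

We now combine copies of $L$ into an operator that is invertible modulo constants. The group $G_i$ is transitive on $M_i$, since local translations make every orbit open. Choose $g_1,\dots,g_m\in G_i$ such that the sets $g_j(B_1)$ cover $M_i$, and define

$$A^{(j)}=U_{g_j}^{-1}A_\sigma U_{g_j},\qquad A=A^{(m)}\cdots A^{(1)}.$$

**Lemma 5** *If the support of $\rho$ is small enough, there are a smooth function $\pi$ with $\int\pi\,d\mu_i=1$ and a tame operator $Z$ with the following properties. For the projection $Pf=\int f\pi\,d\mu_i$ onto the constants,*

$$AP=PA=ZP=PZ=P,\qquad Z(I-A)=(I-A)Z=I-P.$$

*In case (V), $\pi=1$.*

*Proof* By (b), $A^{(j)}f$ is smooth on $g_j(B_{3/2})$ for every distribution $f$. Each later factor enlarges the singular support by an arbitrarily small distance when $\rho$ has small support. So $Af$ is smooth on every $g_j(B_1)$. By the closed graph theorem, $A$ is bounded from $H^{-s}$ to $H^s$ for all $s$.

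Suppose $Af=f$. Then $f$ is smooth, and $Af(x)$ is an average of values of $f$ under a probability measure. The support of this measure contains a neighbourhood of $x$: choose $j$ with $x\in g_j(B_1)$, vary the parameter $h$ of $A^{(j)}$, and set the other parameters to zero. The set of maximum points of $f$ is therefore open and closed, and $f$ is constant.

By the Fredholm alternative, the range of $I-A$ in $L^2$ is the orthogonal complement of one function $\pi=A^*\pi$, which is smooth. The constant 1 is not in this range, because a solution of $f-Af=1$ would be smooth, and $f-Af\le0$ at its minimum. We may thus normalize $\int\pi\,d\mu_i=1$. Then $AP=PA=P$. In case (V), $A$ preserves integrals, so $\pi=1$.

The operator $I-A+P$ is injective, hence invertible on $L^2$. Its inverse $Z$ satisfies the stated identities. It is tame because $Z=I+(A-P)+(A-P)Z(A-P)$. □

**Theorem 1** *Let $\mathscr H$ be a Hilbert space of distributions on $\Omega$.*

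*(i) In case (D), $\mathscr H$ is $G$-invariant if and only if there are a family $\mathcal F$ of subsets of $\{1,\dots,N\}$ and weights $\varphi_S$ such that*

$$\mathscr H=\sum_{S\in\mathcal F}H^{\varphi_S}(M_S).$$

*(ii) In case (V), $\mathscr H$ is $G$-invariant if and only if, for some such family and weights,*

$$\mathscr H=\bigoplus_{S\in\mathcal F}H_0^{\varphi_S}(M_S).$$

*Proof* The displayed spaces are invariant by Lemma 1. For the converse, put

$$D_S=\prod_{i\in S}(I-A_i),\qquad Z_S=\prod_{i\in S}Z_i,\qquad Q_S=\prod_{i\in S}(I-P_i)\prod_{i\notin S}P_i.$$

The $Q_S$ are complementary projections with sum $I$. We omit the subscript when $S=\{1,\dots,N\}$.

In each variable,

$$I-A=\sum_jU_{g_j}^{-1}LU_{g_j}A^{(j-1)}\cdots A^{(1)}.$$

Hence $D$ is a finite sum of operators $TL_1\cdots L_NT'$, where $T$ and $T'$ preserve $\mathscr H$ and every $H^\varphi$. If $\mathscr H_4=\{0\}$, then $D$ and $Q=ZD$ vanish on $\mathscr H$. Otherwise (1.5) shows that $D$ maps $\mathscr H$ into $H^\varphi$, and $H^\varphi$ into $\mathscr H$. From $Q=ZD$ we get $Q\mathscr H\subset H^\varphi$, and from $Q=DZ$ we get $QH^\varphi\subset\mathscr H$. Since $Q$ is a projection, $Q\mathscr H=QH^\varphi\subset\mathscr H$.

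Let $\mathscr H^S$ be the closed subspace of elements that depend only on the variables in $S$. It is an invariant Hilbert space of distributions on $M_S$. By the preceding paragraph, either $Q_S\mathscr H^S=\{0\}$ or

$$Q_S\mathscr H^S=Q_SH^{\varphi_S}(M_S)\subset\mathscr H \tag{1.6}$$

for some weight $\varphi_S$. This alternative is trivial for $S=\emptyset$. Let $\mathcal F$ consist of the sets with $Q_S\mathscr H^S\neq\{0\}$.

We claim that $Q_Sf\in Q_S\mathscr H^S$ for all $f\in\mathscr H$, and use descending induction on $S$. By the induction hypothesis,

$$f'=f-\sum_{T\supsetneq S}Q_Tf$$

lies in $\mathscr H$. Since $D_SQ_T=0$ unless $T\supset S$, we have $D_Sf'=D_SQ_Sf$. This element belongs to $\mathscr H$ and is fixed by $Q_S$, so it lies in $Q_S\mathscr H^S$. That space is preserved by $Z_S$, by (1.6) and Lemma 1. The claim follows from $Z_SD_SQ_S=Q_S$. Therefore

$$\mathscr H=\bigoplus_{S\in\mathcal F}Q_SH^{\varphi_S}(M_S),$$

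which proves (ii).

In case (D), it remains to show that $H^{\varphi_S}(M_S)\subset\mathscr H$ for $S\in\mathcal F$. The nonzero smooth measure $\pi\mu_i$ is not preserved by every diffeomorphism. So there are $g\in G_i$ and a smooth function $v$ with $Pv=0$ and $PU_gv=1$. The function $u=1-U_gv$ then has $Pu=0$, and every $f$ satisfies

$$f=(I-P)(f+uPf)+U_g(I-P)(vPf).$$

Apply this identity in each variable of $S$. By Lemma 1, it expresses any $f\in H^{\varphi_S}(M_S)$ as a finite sum of $G$-translates of elements of $Q_SH^{\varphi_S}(M_S)$. Hence $f\in\mathscr H$. □

For $N=1$, the spaces invariant under all diffeomorphisms are thus $\{0\}$, the constants, and the spaces $H^\varphi$. On Euclidean space the same conclusion holds locally.

**Proposition 2** *Let $\mathscr H$ be a Hilbert space of distributions on $\mathbb R^d$ that has a nonconstant element and is invariant under compactly supported diffeomorphisms. Then $H^\varphi_{\rm comp}\subset\mathscr H\subset H^\varphi_{\rm loc}$ for a weight $\varphi$ on $[1,\infty)$.*

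*Proof* Section 1.2.2 applies with $N=1$ and the group of diffeomorphisms supported in $\overline B_{10}$. The reflection is not needed, since $\lambda_r$ is even. Some difference $U_gf-f$ is nonzero and compactly supported, and a dilation gives $\mathscr H_4\ne\{0\}$. For $f\in\mathscr H$, we have $Lf\in\mathscr H_3\subset H^\varphi$, while $f-Lf$ is smooth on $B_1$. Local translations now give $\mathscr H\subset H^\varphi_{\rm loc}$.

Conversely, let $f\in H^\varphi$ be supported in $B_1$. Choose $f'\in\mathscr H$ equal to $f$ on $B_4$. For $h\in\operatorname{supp}\rho$,

$$f(\cdot+h)-f=f'\circ\tau_h^\sigma-f'.$$

Integration against $\rho$ and $\partial_j\rho$ shows that $f-f*\rho$ and $\partial_jf*\rho$ lie in $\mathscr H$. If $f$ is smooth, the first statement also applies to $\partial_jf$, so $\partial_jf\in\mathscr H$. Thus $\mathscr H$ contains the test functions on $B_1$ with integral zero. A diffeomorphism supported in $B_1$ changes the integral of one of them, so $\mathscr H$ contains all test functions on $B_1$, and by dilation all test functions. For general $f$ as above we obtain $f=(f-f*\rho)+f*\rho\in\mathscr H$. Dilation removes the restriction on the support. □

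### 1.2.4 Invariant reproducing kernel exponential manifolds

Let $k$ be a continuous positive definite kernel on $\Omega$ whose RKHS $\mathscr H_k$ contains the constants. In the manifold of [8], the connected component of the density 1 is

$$\mathscr S(k)=\{e^{u-\Psi(u)}:u\in\mathscr H_k\},\qquad\Psi(u)=\log\int e^u\,d\mu.$$

A diffeomorphism acts on densities by $g^*p=(p\circ g)\operatorname{Jac}g$, where $\operatorname{Jac}g>0$ is the Jacobian relative to $\mu$.

**Theorem 2** *The family $\mathscr S(k)$ is invariant under separate smooth changes of the $N$ variables if and only if $k$ has the same RKHS, up to equivalence of norms, as a kernel*

$$\sum_{S\in\mathcal F}k_{\varphi_S}(x_S,y_S),$$

*where $\mathcal F$ covers $\{1,\dots,N\}$ and each $\varphi_S$ satisfies (1.2) on $M_S$.*

*Proof* Invariance means that $u\circ g+\log\operatorname{Jac}g\in\mathscr H_k$ for all $u\in\mathscr H_k$ and all $g$ in case (D). Equivalently, $\mathscr H_k$ is invariant and contains every $\log\operatorname{Jac}g$. By Theorem 1 and Lemma 2, the first condition gives the stated form of the RKHS. The function $\log\operatorname{Jac}g$ is a sum of smooth functions of single variables, and each summand can be nonconstant. The second condition therefore holds exactly when $\mathcal F$ covers all variables. □

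The hierarchical form and the Sobolev smoothness used in smoothing spline ANOVA models [9] are thus both forced by invariance. In particular, an invariant RKHS contains all functions of $x_i$ of some finite degree of smoothness. This excludes Gaussian and all other $C^\infty$ kernels.

## 1.3 Dual geometry on coordinate-free manifolds

In this section $N=1$, and the sample space $M$ has dimension $d$. The manifold of densities is no longer assumed to be exponential.

### 1.3.1 Hilbert manifolds with an α-connection

**Definition 1** *A* Hilbert statistical manifold *is a set $\mathscr M$ of positive continuous probability densities on $M$ with the structure of a connected $C^\infty$ Hilbert manifold, such that $\ell:p\mapsto\log p$ is smooth into $C(M)$ and has injective differential. The range $T_p$ of $d\ell_p$ is the* score space*. The manifold is* nonparametric *if $T_p\oplus\mathbb R$ is dense in $L^2(\mu)$ for every $p$. It is* coordinate-free *if $p\mapsto g^*p$ is a diffeomorphism of $\mathscr M$ for every diffeomorphism $g$ of $M$.*

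Take a chart with coordinate $\theta$ in a Hilbert space $\mathcal V$. The Fisher metric is $\mathfrak g(v,w)=E_p[\partial_v\ell\,\partial_w\ell]$. Put $\beta=(1-\alpha)/2$. We say that the *$\alpha$-connection exists* if in each chart there is a bounded bilinear map $\Gamma_\theta:\mathcal V\times\mathcal V\to\mathcal V$, smooth in $\theta$, that satisfies Amari's formula [1]

$$\mathfrak g(\Gamma(v,w),z)=E_p\big[(\partial_v\partial_w\ell+\beta\,\partial_v\ell\,\partial_w\ell)\,\partial_z\ell\big]. \tag{1.7}$$

The values $\alpha=1,-1,0$ give the exponential, mixture and Levi-Civita connections. The connections for $\alpha$ and $-\alpha$ are dual. Since the Fisher norm is weaker than the norm of $\mathcal V$, Eq. (1.7) need not have a solution.

Let $\mathscr H$ be a RKHS of continuous functions. For $\alpha\ne1$, let $\mathscr M_\alpha(\mathscr H)$ be the set of positive densities with $p^\beta\in\mathscr H$. For $\alpha=1$, assume $1\in\mathscr H$, fix a positive continuous density $p_0$, and require $\log(p/p_0)\in\mathscr H$ instead. In each case the normalization defines a smooth hypersurface of $\mathscr H$, which gives the manifold structure. For $\alpha=1$, this is the component of $p_0$ in the construction of [8].

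**Proposition 3** *Let $\mathscr M$ be a nonparametric Hilbert statistical manifold.*

*(i) The $\alpha$-connection exists if and only if $\mathscr M$ is an open submanifold of some $\mathscr M_\alpha(\mathscr H)$.*

*(ii) If the connection exists for two values of $\alpha$, it exists for all. This happens if and only if $\mathscr M$ is an open submanifold of some $\mathscr M_1(\mathscr H)$ with $\mathscr H$ closed under multiplication.*

*Proof* (i) Suppose (1.7) holds. Then $\partial_v\partial_w\ell+\beta\partial_v\ell\,\partial_w\ell-\partial_{\Gamma(v,w)}\ell$ is orthogonal to $T_p$ in $L^2(p\mu)$, so it is constant. Its expectation is $(\beta-1)\mathfrak g(v,w)$, and hence

$$\partial_v\partial_w\ell+\beta\,\partial_v\ell\,\partial_w\ell=\partial_{\Gamma(v,w)}\ell+(\beta-1)\mathfrak g(v,w). \tag{1.8}$$

Define an injective operator $J_\theta:\mathcal V\oplus\mathbb R\to C(M)$ by $J_\theta(w,c)=p^\beta(\partial_w\ell+c)$. By (1.8),

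$$(\partial_vJ_\theta)(w,c)=J_\theta\big(\Gamma(v,w)+\beta cv,\ (\beta-1)\mathfrak g(v,w)\big).$$

Along a segment starting at $\theta_0$, this is a linear differential equation $J'=JB$, with $B$ a bounded operator on $\mathcal V\oplus\mathbb R$. Hence $J_\theta=J_{\theta_0}Y(\theta)$, where $Y(\theta)$ is invertible and smooth in $\theta$. By connectedness, the range $\mathscr H$ of $J_\theta$ is the same at all points. It is a RKHS, and $J_\theta$ is a smooth family of isomorphisms onto it.

On $\mathscr M\times\mathbb R$, put

$$\Phi(p,s)=\begin{cases}(e^sp)^\beta/\beta,&\beta\ne0,\\ \log(e^sp/p_0),&\beta=0,\end{cases}$$

with $p_0\in\mathscr M$. The differential of $\Phi$ is $e^{\beta s}J_\theta$. The map takes values in $\mathscr H$: for $\beta\ne0$ because $p^\beta=J_\theta(0,1)$, and for $\beta=0$ by integration along paths. Integration of the differential also shows that $\Phi$ is smooth into $\mathscr H$. Since it is injective, it is a diffeomorphism onto an open set. Its restriction to $s=0$ identifies $\mathscr M$ with an open submanifold of $\mathscr M_\alpha(\mathscr H)$.

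Conversely, on such a submanifold the $\mathcal V$-component of $J_\theta^{-1}\partial_v\partial_w\Phi(p,0)$ solves (1.7).

(ii) Eq. (1.7) is affine in $\beta$, which gives the first assertion. Let $\mathscr H=T_p\oplus\mathbb R$ be the space obtained for $\alpha=1$. Subtracting (1.8) for $\beta=0$ from (1.8) for $\beta=1$ shows that a product of two scores lies in $\mathscr H$. Thus $\mathscr H$ is an algebra.

Conversely, if $\mathscr H$ is an algebra, its product is bounded, by the closed graph and uniform boundedness theorems. With $J_\theta$ taken for $\alpha=1$, add the $\mathcal V$-component of $\beta J_\theta^{-1}(\partial_v\ell\,\partial_w\ell)$ to the exponential connection. The sum solves (1.7). □

So every nonparametric Hilbert statistical manifold with an exponential connection is an open part of a manifold of Fukumizu's type. Proposition 3 also answers his question for any continuous kernel on $M$ whose RKHS is dense in $L^2$. For example, the periodized Gaussian kernel on the circle has Fourier coefficients proportional to $e^{-cn^2}$. Then $\|\cos nx\|^2\asymp e^{cn^2}$, whereas $\|\cos^2nx\|\gtrsim e^{2cn^2}$. Its manifold has neither a mixture connection nor a Levi-Civita connection.

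### 1.3.2 Multiplication in $H^\varphi$

We next determine which of the invariant spaces are algebras. For increasing smoothness parameters, criteria of this type go back to Kalyabin [13]. The weights in Theorem 1 need not be monotone, and a second condition appears. The proof uses Bony's division of a product into frequency regions [5].

**Lemma 6** *Let $\varphi$ satisfy (1.2). Then $H^\varphi(M)$ is closed under multiplication if and only if*

$$\int_1^t r^{d-1}\varphi(r)^2\,dr\lesssim\varphi(t)^4\qquad(t\ge1). \tag{1.9}$$

*In that case the exponential is a smooth map of $H^\varphi$, and the logarithm and all real powers are smooth maps on its open cone of positive functions.*

*Proof* By Lemma 1, the estimates can be made on $\mathbb R^d$. Assume (1.9). Put $\langle\xi\rangle=\max(1,|\xi|)$, $b=|\hat u|$ and $c=|\hat v|$. By (1.2) and the Cauchy–Schwarz inequality, $\|b\|_1\lesssim\|u\|_\varphi$ and $\|c\|_1\lesssim\|v\|_\varphi$.

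We split the integral of $b(\eta)c(\zeta)$ over $\eta+\zeta=\xi$ into three parts. Where $\langle\eta\rangle\le\langle\zeta\rangle/2$, we have $\varphi(\xi)\asymp\varphi(\zeta)$, so this part has weighted norm $\lesssim\|b\|_1\|\varphi c\|_2$. The part with $\eta$ and $\zeta$ interchanged is treated in the same way.

For the remaining part, let $b_j$ be the restriction of $b$ to $2^j\le\langle\eta\rangle<2^{j+1}$, and let $c_j$ be the restriction of $c$ to $2^{j-1}\le\langle\zeta\rangle<2^{j+2}$. The convolution $b_j*c_j$ is bounded by $\|b_j\|_2\|c_j\|_2$ and is supported in $|\xi|\le2^{j+3}$. By (1.9),

$$\sum_j\|\varphi\,(b_j*c_j)\|_2\lesssim\sum_j\varphi(2^j)^2\|b_j\|_2\|c_j\|_2\lesssim\|u\|_\varphi\|v\|_\varphi.$$

This proves sufficiency.

For necessity, choose $\psi=\Delta^m\psi_0$ with $\psi_0\in C_c^\infty(B_1)$, $\psi(0)\ne0$ and $2m\ge a$. The Fourier transform of $\psi$ decreases rapidly and vanishes to order $2m$ at zero. So (1.1) gives

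$$\|\psi(t\,\cdot)\|_\varphi\lesssim t^{-d/2}\varphi(t)\qquad(t\ge1). \tag{1.10}$$

For $|\xi|\le t$, the Fourier transform of $\psi(t\,\cdot)^2$ has real part at least $t^{-d}\cos(1)\int\psi^2$. If the product is bounded, we obtain

$$t^{-2d}\int_1^tr^{d-1}\varphi(r)^2\,dr\lesssim\|\psi(t\,\cdot)^2\|_\varphi^2\lesssim t^{-2d}\varphi(t)^4,$$

which is (1.9).

Finally, consider a character of the complexified Banach algebra $H^\varphi$. Its restriction to $C^\infty(M)$ is evaluation at a point. Otherwise compactness would give a nowhere vanishing, hence invertible, smooth function $\sum_j|f_j|^2$ in its kernel. By density, the character is that evaluation on all of $H^\varphi$. The spectrum of $u$ is therefore $u(M)$, and the holomorphic functional calculus gives the last assertion. □

For nondecreasing $\varphi$, condition (1.2) gives $\varphi(t)^2\gtrsim t^d$, and (1.9) follows. In general it does not follow. Let $t_n=2^{4^n}$, set $\varphi(t_n)=t_n^{10d}$ and $\varphi(t_n^2)=t_n^{2d}$, and interpolate $\log\varphi$ linearly in $\log t$, starting from $\varphi(1)=1$. This is a weight with $\varphi(t)\ge t^d$. It satisfies (1.2) but violates (1.9) along $t=t_n^2$.

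### 1.3.3 Classification of the dually flat manifolds

For a weight satisfying (1.2), let

$$\mathscr P^\varphi=\Big\{p\in H^\varphi(M):p>0,\ \int p\,d\mu=1\Big\},$$

an open convex subset of a hyperplane of $H^\varphi$. In $\mathscr M_1(H^\varphi)$ we take $p_0=1$, so that $\mathscr M_1(H^\varphi)=\mathscr S(k_\varphi)$.

**Theorem 3** *Let $\mathscr M$ be a coordinate-free nonparametric Hilbert statistical manifold on $M$.*

*(i) Suppose $\alpha=1$ or $d\ge2$. The $\alpha$-connection exists if and only if $\mathscr M$ is an open submanifold of $\mathscr M_\alpha(H^\varphi)$ for a weight satisfying (1.2).*

*(ii) In every dimension, the following are equivalent:*

- *the exponential and mixture connections exist;*
- *the $\alpha$-connection exists for two values of $\alpha$;*
- *$\mathscr M$ is an open submanifold of $\mathscr P^\varphi$ for a weight satisfying (1.2) and (1.9).*

*In both cases the open submanifold contains all smooth positive densities, and so it is dense. Conversely, each ambient manifold in (i) and (ii) is coordinate-free and nonparametric. Under (1.2) and (1.9), $\mathscr P^\varphi=\mathscr S(k_\varphi)$ as manifolds.*

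*Proof* (i) Suppose the connection exists, and let $\mathscr H$ be given by Proposition 3. It is dense in $L^2(\mu)$.

If $\alpha\ne1$, the positive multiples of the functions $p^\beta$, $p\in\mathscr M$, form an open subset of $\mathscr H$ and hence span it. A diffeomorphism that preserves $\mu$ acts on these functions by composition. Theorem 1 (ii) and density give $\mathscr H=H^\varphi$.

If $\alpha=1$, the space $\mathscr H$ is spanned by 1 and the functions $\log(p/p')$ with $p,p'\in\mathscr M$. The Jacobian cancels in these ratios, so $\mathscr H$ is invariant under all diffeomorphisms. Theorem 1 (i) gives $\mathscr H=H^\varphi$.

In the case $\alpha=1$ we must still remove the base density $p_0$. For $\ell_0=\log p_0$,

$$\ell_0\circ g-\ell_0=\log(g^*p_0/p_0)-\log\operatorname{Jac}g\in H^\varphi.$$

Thus $H^\varphi+\mathbb R\ell_0$ is also an invariant Hilbert space of distributions. By Theorem 1, the smooth functions are dense in it. They lie in its closed subspace $H^\varphi$, so $\ell_0\in H^\varphi$, and $p_0$ may be replaced by 1.

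In either case Lemma 2 gives (1.2). The reverse implication is Proposition 3 (i).

(ii) By part (i) for $\alpha=1$, Proposition 3 (ii) and Lemma 6, each of the first two statements holds exactly when $\mathscr M$ is open in $\mathscr M_1(H^\varphi)$ with $\varphi$ satisfying (1.2) and (1.9). For such a weight, the exponential and the logarithm identify $\mathscr M_1(H^\varphi)$ smoothly with $\mathscr P^\varphi$.

Smooth positive densities are dense in each ambient manifold, so the open set $\mathscr M$ contains one. By Moser's theorem [24], any two smooth positive probability densities on $M$ are related by a diffeomorphism. Hence $\mathscr M$ contains them all.

For the converse, $g^*$ acts on $p^\beta$ by the tame operator $u\mapsto(u\circ g)(\operatorname{Jac}g)^\beta$. It acts on $\log p$ by $u\mapsto u\circ g+\log\operatorname{Jac}g$. Both are diffeomorphisms of $H^\varphi$. Finally, $T_p\oplus\mathbb R=p^{-\beta}H^\varphi$ is dense in $L^2(\mu)$. □

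The manifold $\mathscr P^\varphi$ is dually flat in a global sense. The function $\log p$ modulo constants is an affine coordinate for the exponential connection, and it fills $H^\varphi/\mathbb R$. The density $p$ is an affine coordinate for the mixture connection, and it fills a convex set.

Fukumizu observed that the mean parameter is not a coordinate in the topology of the RKHS. Here the mean parameter is

$$m_p=\int k_\varphi(\cdot,x)\,p(x)\,d\mu(x)=\varphi(\Lambda)^{-2}p,$$

and $\varphi(\Lambda)^{-2}$ is an isometry of $H^\varphi$ onto $H^{\varphi^3}$. So $m_p$ is a global dual coordinate on $\mathscr P^\varphi$ when it is measured in $H^{\varphi^3}$.

### 1.3.4 Conditioning and nonsmooth changes of variables

Theorem 1 also restricts manifolds that have no connection at all. Suppose that $M=M'\times M''$ and $\mu=\mu'\otimes\mu''$, with both factors of positive dimension. For $y\in M''$, define

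$$(C_yp)(x',x'')=\frac{p(x',y)}{\int p(\cdot,y)\,d\mu'}.$$

This operation conditions on $x''=y$ and then draws $x''$ afresh from $\mu''$.

**Theorem 4** *Let $d\ge2$, and let $\mathscr M$ be a coordinate-free Hilbert statistical manifold that contains a smooth density. Then $1\in\mathscr M$, and $T_1=H_0^\varphi(M)$ for a weight satisfying (1.2). If $M=M'\times M''$, no $C_y$ is a differentiable map of $\mathscr M$ into itself.*

*Proof* By Moser's theorem, $\mathscr M$ contains all smooth positive densities. As it is connected and has more than one point, $T_1\ne\{0\}$. The diffeomorphisms that preserve $\mu$ fix the density 1 and act on $T_1$ by composition. Scores are continuous and have mean zero, so Theorem 1 (ii) and Lemma 2 identify $T_1$.

Suppose $C_y$ is a differentiable map of $\mathscr M$ into itself. It fixes 1, and its differential there is $u\mapsto u(\cdot,y)-\int u(\cdot,y)\,d\mu'$. Hence $u\mapsto u(\cdot,y)$ is bounded on $H^\varphi(M)$.

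Use a product chart in which $y=0$, and apply this operator to the function $\psi(t\,\cdot)$ of (1.10). After multiplication by a fixed cutoff, the image is $\psi(tx',0)\chi(x'')$. Integrating its squared Fourier transform over $t\le|\xi'|\le2t$, $|\xi''|\le1$ shows that its norm is $\gtrsim t^{-d'/2}\varphi(t)$, where $d'=\dim M'<d$. This contradicts (1.10) as $t\to\infty$. □

By contrast, $C_y$ is smooth on the Banach manifold of positive $C^r$ densities. The last result shows that invariance cannot be extended to rough changes of variables.

**Proposition 4** *Let $r\ge1$ be an integer. There is a RKHS of continuous functions on $M$ that has a nonconstant element and is invariant under all $C^r$ diffeomorphisms if and only if $r>d/2$.*

*Proof* If $r>d/2$, the space $H^r(M)$ has these properties by the chain rule. Conversely, by Theorem 1 and Lemma 2, such a space is an $H^\varphi$ satisfying (1.2).

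In a chart, let $v$ be a $C^r$ function supported in $\overline B_1$. For small $\varepsilon>0$, the map $g$ that adds $\varepsilon v(x)$ to the first coordinate is a $C^r$ diffeomorphism. If $u$ is smooth and equals the first coordinate on $B_2$, then $u\circ g-u=\varepsilon v$. So $v\in H^\varphi$, and $\|v\|_\varphi\lesssim\|v\|_{C^r}$ by the closed graph theorem. Taking $v(x)=\chi(x)\cos tx_1$ gives $\varphi(t)\lesssim t^r$. Condition (1.2) now forces $r>d/2$. □

## 1.4 Concluding Remarks

Invariance under changes of variables determines the model space of an exponential Hilbert manifold up to a smoothness weight. For several variables transformed separately, there is in addition a choice of interactions. Among coordinate-free nonparametric Hilbert manifolds with smooth likelihood, those with a dual geometry are dense open parts of Fukumizu's manifolds for the kernels $k_\varphi$ satisfying (1.2) and (1.9). On the full manifolds, both dual coordinate systems are global.

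Some questions are not settled here. Theorem 3 does not decide whether an invariant open subset of $\mathscr P^\varphi$ can omit nonsmooth densities. For a manifold with no $\alpha$-connection, Theorem 4 identifies only the score spaces at smooth densities. On a noncompact sample space, Proposition 2 determines the local regularity but not the behaviour at infinity, where the unbounded kernels of [8] become relevant. Finally, the ANOVA manifolds of Theorem 2 that omit some interactions do not have dense score spaces, so Proposition 3 does not apply to them.
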